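# The Approximability of Size-Constrained Weighted Set Cover with Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Size-constrained weighted set cover asks for at most $k$ sets of least total cost that cover a given fraction of the elements. In its main application, the elements are the $n$ records of a table and the sets are wildcard patterns. We determine the approximability of this case up to an additive constant, for every fixed schema, with or without attribute hierarchies. Let $w$ be the width of the data cube; for $j$ flat attributes, $w=\binom{j}{\lfloor j/2\rfloor}$. We give an algorithm that meets the coverage requirement and is within a factor $\lceil w/2\rceil+11$ in both size and cost. For $w\ge4$, unless NP ⊆ BPP, neither factor can be lowered to $w/2-1$, even if the other may be polynomial in $n$. For full coverage without a size constraint, the threshold is exactly $w/2$ when $w\ge 3$, if the Unique Games Conjecture is also assumed. Finally, $O(\log\log n)$ attributes suffice for $\Omega(\log n/\log\log n)$ hardness, unless NP has randomized algorithms running in time $n^{O(\log\log n)}$. This number of attributes is optimal up to a constant factor.**

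## I. INTRODUCTION

Golab, Korn, Li, Saha and Srivastava [11] introduced size-constrained weighted set cover to find summaries of a data set that are at once short, cheap and representative. Their main special case takes the sets to be *patterns*, that is, conjunctions of attribute values. This paper determines how much that structure helps an approximation algorithm.

### A. Motivation

Consider a table with attributes Type, Location and Month. A pattern fixes some attributes and leaves the rest as ALL, so there are eight kinds of pattern. They can be arranged in three chains:

- ∅ ⊂ {Type} ⊂ {Type, Location} ⊂ {Type, Location, Month};
- {Location} ⊂ {Location, Month};
- {Month} ⊂ {Type, Month}.

The patterns of one chain form a forest, and covering with a forest is easy. The difficulty comes from choosing between chains. With $j$ attributes, the number of chains needed is $w=\binom{j}{\lfloor j/2\rfloor}$.

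One might hope that $w$ greatly overstates the difficulty, because the chains depend on each other. With four attributes, a record matches six two-attribute patterns, but two complementary ones already determine the other four. Could a ratio polynomial in $j$ be possible?

The results of [11] leave this open. They give a hardness factor of 34/33 with three attributes, and the full hardness of set cover when there are as many attributes as records. We show that the dependence between chains is of no help in the worst case. The correct ratio is about $w/2$, which is asymptotic to $2^j/\sqrt{2\pi j}$.

### B. Contributions and Organization

Our first contribution is a lower bound for every fixed schema (Theorem 1). We give a randomized, approximation-preserving reduction from vertex cover in $w$-partite hypergraphs to covering by patterns. The obvious reduction uses $w$ attributes, whereas ours uses about $\log_2 w$. The bound applies to size and to cost separately, so sacrificing one does not help with the other. It holds even for the cost function used in [11].

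Our second contribution concerns a growing number of attributes (Theorem 2). Unless NP ⊆ BPTIME$(n^{O(\log\log n)})$, tables with $O(\log\log n)$ attributes are as hard as arbitrary set systems, up to a factor $O(\log\log n)$ in the ratio.

Our third contribution is a deterministic algorithm that matches Theorem 1 up to an additive constant (Theorem 4 and Corollary 2). With $r$ weights per pattern, it exceeds each budget by a factor of at most $\lceil w/2\rceil+5r+1$. Both the algorithm and Theorem 1 allow attribute hierarchies. Hierarchies and multiple weights were left open in [11].

TABLE I: Bounds for $j$ flat attributes. The lower bounds assume NP ⊄ BPP and are asymptotic in $n$.

| $j$ | $w$ | Hard to achieve | Hard under the UGC | Achieved in size and cost |
|---|---|---|---|---|
| 4 | 6 | 2 | $3-\epsilon$ | 14 |
| 5 | 10 | 4 | $5-\epsilon$ | 16 |
| 8 | 70 | 34 | $35-\epsilon$ | 46 |
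| 10 | 252 | 125 | $126-\epsilon$ | 137 |

### C. Roadmap

Section II gives the definitions, and Section III reviews earlier work and the sources of our techniques. Section IV proves the lower bounds, Section V gives the algorithms, and Section VI lists what remains open.

## II. PROBLEM STATEMENT

A table $T$ has $n$ records, possibly with repetitions, and $j$ attributes. Attribute $i$ has a tree hierarchy with $h_i\ge1$ levels below ALL, and it is *flat* if $h_i=1$. The tuple $(h_1,\dots,h_j)$ is the *schema*. We store attribute $i$ in $h_i$ columns that spell out a root-to-leaf path, giving $d=\sum_i h_i$ columns in all.

A *cuboid* is a set of columns that contains a prefix of the columns of each attribute. A *pattern* assigns values to the columns of a cuboid, and covers the records that have those values. A pattern $p$ *refines* $p'$ if it makes every assignment that $p'$ makes. Only patterns that cover some record are considered.

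The *width* $w$ is the number of cuboids with exactly $\lfloor d/2\rfloor$ columns. By a theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [3], the cuboids can be partitioned into $w$ chains under inclusion. Such a partition can be found by bipartite matching. Flat attributes give $w=\binom{j}{\lfloor j/2\rfloor}$, and two hierarchies with $h$ levels each give $w=h+1$.

Each pattern has a non-negative cost. In the *explicit model*, the costs are listed in the input. In the *max-measure model* of [11], each record has a numeric measure, and a pattern costs the largest measure that it covers.

*Definition 1:* Given $T$, the costs, an integer $k\ge1$ and a fraction $\hat s$, let OPT be the least total cost of at most $k$ patterns that cover at least $\hat sn$ records. An *$(\alpha,\beta)$-approximation* returns at most $\alpha k$ patterns, of total cost at most $\beta\cdot\mathrm{OPT}$, that cover at least $\hat sn$ records.

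*Weighted pattern cover* is the version with $\hat s=1$ and no size constraint. A $\beta$-approximation for it is an $(\infty,\beta)$-approximation on instances with $\hat s=1$.

Our algorithms take time polynomial in the input size and the number of cuboids. Our lower bounds also apply to randomized algorithms with bounded error. UGC stands for the Unique Games Conjecture.

## III. RELATED WORK

The main algorithm of [11] may lose a factor $1-1/e$ in coverage. With essentially that loss, both the size and the cost can be respected, by submodular maximization under linear constraints [17]. We require the coverage to be met. Greedy partial cover, run on a combination of size and cost, then gives a ratio of $O(\log n)$, and this order is optimal for arbitrary sets [8], [20].

Covering by patterns also underlies tableau generation [10] and summaries of hierarchical data cubes [4], [18]. With Boolean attributes it is closely related to DNF minimization, for which the known hardness factors are polynomial in the number of attributes [9], [16]. We know of no earlier hardness factor that is exponential in a fixed number of attributes.

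For vertex cover in $w$-uniform $w$-partite hypergraphs, Lovász [19] gave a $w/2$-approximation, and Aharoni, Holzman and Krivelevich [1] gave a matching integrality gap. Guruswami and Saket [13] and Sachdeva and Saket [24] proved the hardness results that we start from. Using one attribute per part, these imply a hardness factor of only about $j/2$ for patterns.

The closest question that we know of is due to Guruswami and Sandeep [14]. They asked how well the edges of a hypergraph can be covered by vertex subsets of a fixed size. Corollary 1 addresses it.

Our techniques have several sources. Lemma 1 passes from a sparse random structure to a dense one, in the spirit of transference theorems [6], [7]. Its proof combines the hybrid argument of Nisan and Wigderson [22], in the counting form used by Trevisan [25], with sampled best responses, as in algorithms for dense constraint problems [21]. The label-list argument in Theorem 2 is standard [20].

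Our algorithms extend Lovász's threshold rounding to chains. Counting fractional variables at an extreme point is a standard way to handle several budgets [12]. Treating lightly covered elements separately, by a greedy algorithm, follows Inamdar and Varadarajan [15] and Chekuri, Quanrud and Zhang [5]. Those reductions lose a constant factor, whereas we need an additive loss.

## IV. COMPLEXITY ANALYSIS

### A. A Lifting Lemma

Our reductions label patterns at random and keep a record only if the labels of its patterns form an accepted combination. We must show that a cover gains nothing from the columns that different patterns share.

A *template* consists of integers $1\le\Delta\le m\le d$ and the following data.

- There are $M$ *slots*. Each slot $\sigma$ has a set $A_\sigma\subseteq[d]$ of $m$ columns.
- There is a set $Q$ of $q$ labels, a distribution $\mu$ on $Q$, and a subset $Q^+\subseteq Q$ of *usable* labels.
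- There are $D\ge1$ *blocks*. A block $b$ is a set of slots together with a set $R_b\subseteq Q^b$ of accepted labelings. Distinct slots $\sigma,\sigma'$ of a block satisfy $|A_\sigma\setminus A_{\sigma'}|\ge\Delta$.

The *lift of order $N$* is the following random set system. Draw a label $\ell_\sigma(z)\sim\mu$ independently for each slot $\sigma$ and each $z\in[N]^{A_\sigma}$. For $x\in[N]^d$, write $x_\sigma$ for the restriction of $x$ to $A_\sigma$.

- The elements are the pairs $(b,x)$ with $(\ell_\sigma(x_\sigma))_{\sigma\in b}\in R_b$.
- The sets are the pairs $(\sigma,z)$ with $\ell_\sigma(z)\in Q^+$.
- The set $(\sigma,z)$ covers $(b,x)$ if $\sigma\in b$ and $x_\sigma=z$.

A simple way to choose sets is to fix a list $\Lambda_\sigma\subseteq Q^+$ for each slot and take every set whose label is listed. For a penalty $K\ge1$, we score such lists by

$$\Psi(\Lambda)=\sum_\sigma\mu(\Lambda_\sigma)+K\sum_b\Pr_{c\sim\mu^b}\big[c\in R_b\text{ and }c_\sigma\notin\Lambda_\sigma\text{ for all }\sigma\in b\big].$$

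*Lemma 1:* Let $0<\epsilon\le1$ and $s=\lceil(2KDM/\epsilon)^2\rceil$, and suppose that $N^\Delta\ge2(q+1)Ms^2$. With probability at least $0.99$, every cover of the lift has at least $(\min_\Lambda\Psi(\Lambda)-\epsilon)N^m$ sets.

*Proof:* We convert a cover into lists, one slot at a time.

**Configurations.** A *configuration* gives each pair $(\sigma,z)$ a *state*, which generates a label and a bit. There are two kinds of state.

- A *fixed state* is a pair $(c,f)\in Q\times\{0,1\}$, with $f=0$ if $c\notin Q^+$. It generates $(c,f)$.
- A *list state* is a subset of $Q^+$. It generates a label $c\sim\mu$ and the bit that indicates whether $c$ is in the subset.

There are at most $2q+2^q\le2^{q+1}$ states.

Draw $x\in[N]^d$ uniformly, and let each slot $\sigma$ independently generate a label and a bit from the state of $(\sigma,x_\sigma)$. A block *fails* if its labels are accepted and all its bits are zero. Let $\Phi$ be the expected sum of all the bits, plus $K$ times the expected number of failing blocks.

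A cover $S$ gives a configuration of fixed states, whose labels are the $\ell_\sigma(z)$ and whose bits indicate membership in $S$. No block fails, so $\Phi=|S|/N^m$. If all states are lists, then conditioning on $x$ shows that $\Phi\ge\min\Psi$. It therefore suffices to replace the states of each slot in turn by list states, increasing $\Phi$ by at most $\epsilon/M$ each time.

**One replacement.** Fix $\sigma$ and write $x=(z,y)$, where $z=x_\sigma$. Let $\varphi_y(z,c)$ be the expected number of failing blocks that contain $\sigma$, when $x=(z,y)$ and $\sigma$ is made to generate $(c,0)$. Let $\varphi=\mathbb E_y\varphi_y$. These functions take values in $[0,D]$ and depend only on the states of the other slots.

The part of $\Phi$ that depends on the states of $\sigma$ is

$$\mathbb E\big[f+K(1-f)\varphi(z,c)\big],\tag{1}$$

where $(c,f)$ is generated by the state of $(\sigma,z)$. For a function $\psi$ with values in $[0,D]$, define

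$$G_\psi(z,c)=\begin{cases}\min\{1,K\psi(z,c)\}&\text{if }c\in Q^+,\\ K\psi(z,c)&\text{otherwise.}\end{cases}$$

With the original fixed states of $\sigma$, expression (1) is at least $\mathbb E_zG_\varphi(z,\ell_\sigma(z))$. With the lists $\{c\in Q^+:K\varphi(z,c)>1\}$, it equals $\mathbb E_{z,c\sim\mu}G_\varphi(z,c)$. Put $\gamma=\epsilon/(2M)$. We need to show that, with probability at least $0.99$,

$$\mathbb E_{z,c\sim\mu}G_\varphi(z,c)\le\mathbb E_zG_\varphi(z,\ell_\sigma(z))+2\gamma\tag{2}$$

holds for every $\sigma$ and every choice of states for the other slots.

**A small family of tests.** Let $\mathcal F_\sigma$ consist of all averages of $s$ functions of the form $\varphi_y$, over all configurations and all $y$. This family does not depend on the drawn labels.

Suppose that $\sigma'\ne\sigma$ shares a block with $\sigma$. Once $y$ is fixed, the state of $(\sigma',x_{\sigma'})$ depends only on the coordinates of $z$ in $A_\sigma\cap A_{\sigma'}$. There are at most $m-\Delta$ of these. So $\varphi_y$ is determined by at most $M$ tables of at most $N^{m-\Delta}$ states each. Hence

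$$|\mathcal F_\sigma|\le2^a,\qquad\text{where } a=(q+1)MsN^{m-\Delta}\ge2M.$$

For a fixed $\psi\in\mathcal F_\sigma$, the $N^m$ variables $G_\psi(z,\ell_\sigma(z))$ are independent and lie in $[0,KD]$. By Hoeffding's inequality,

$$\mathbb E_{z,c\sim\mu}G_\psi(z,c)\le\mathbb E_zG_\psi(z,\ell_\sigma(z))+\gamma\tag{3}$$

fails with probability at most $\exp(-2\gamma^2N^m/(KD)^2)\le\exp(-2N^m/s)\le e^{-4a}$. Thus (3) holds for all $\sigma$ and all $\psi\in\mathcal F_\sigma$, except with probability at most $M2^ae^{-4a}\le Me^{-6M}<0.01$. Fix labels for which it holds.

**From the tests to all configurations.** Given a configuration, let $\psi$ be the average of $\varphi_y$ over $s$ independent uniform choices of $y$. At each point $(z,c)$, it has mean $\varphi(z,c)$ and standard deviation at most $D/(2\sqrt s)$. The expected value of $|G_\psi(z,c)-G_\varphi(z,c)|$ is therefore at most $KD/(2\sqrt s)\le\gamma/2$.

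So, for some choice of the samples, replacing $\psi$ by $\varphi$ changes the two sides of (3) by at most $\gamma$ in total. This proves (2). ∎

### B. A Fixed Schema

For a family $\mathcal P$ of *allowed* patterns, let $\mathrm{cov}(T,\mathcal P)$ be the least number of them that cover all of $T$. We first connect this quantity to Definition 1. The expensive records in the proof generalize a device from [11].

*Lemma 2:* Suppose that $\min(\alpha,\beta)\le\rho$ and $\beta\le n^{O(1)}$. In either cost model, one call to an $(\alpha,\beta)$-approximation distinguishes $\mathrm{cov}(T,\mathcal P)\le k$ from $\mathrm{cov}(T,\mathcal P)>\rho k$. In the explicit model, the call uses $T$ itself and $\hat s=1$. In the max-measure model, it adds at most one record for each pattern of $T$.

*Proof:* Choose $W>\beta k$. In the explicit model, give the allowed patterns cost 1 and all other patterns cost $W$.

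In the max-measure model, give the original records measure 1. For each pattern $p$ of $T$ that refines no allowed pattern, add a record of measure $W$. It agrees with $p$ on the columns of $p$ and has a new symbol in every other column. Set $\hat s$ to the fraction of records that are original.

An allowed pattern cannot cover the record added for $p$, since $p$ would then refine it. So allowed patterns cost 1. Conversely, a pattern of cost below $W$ covers no added record, and hence refines an allowed pattern.

In both models, a solution of cost below $W$ that meets the coverage requirement covers all the original records. It thus yields a cover by at most as many allowed patterns. If $\mathrm{cov}(T,\mathcal P)\le k$, then $\mathrm{OPT}\le k$, and the algorithm returns such a solution with at most $\min(\alpha,\beta)k\le\rho k$ patterns. If $\mathrm{cov}(T,\mathcal P)>\rho k$, there is no such solution of that size. ∎

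Let $\tau(H)$ be the size of a smallest vertex cover of a hypergraph $H$.

*Lemma 3:* Fix $0<\delta<1$ and $w\ge2$ distinct $m$-element sets of columns $A_1,\dots,A_w\subseteq[d]$. Let $H$ be a $w$-uniform $w$-partite hypergraph with at least one edge, given with its partition. In randomized polynomial time, we can construct a table $T$ and a number $Z>0$ such that, with probability at least $0.9$,

$$(1-\delta)\,\tau(H)Z\le\mathrm{cov}(T,\mathcal P)\le(1+\delta)\,\tau(H)Z,$$

where $\mathcal P$ consists of all patterns on $A_1,\dots,A_w$.

*Proof:* Add isolated vertices so that every part is a copy of $Q=[q]$. Use one slot per part, with the column sets $A_1,\dots,A_w$, so that $\Delta=1$ is valid. Let $\mu$ be uniform and let $Q^+=Q$. There is a single block, which contains all the slots and accepts exactly the edges of $H$.

Take $K=q^w$, $\epsilon=\delta/q$, and the least $N$ permitted by Lemma 1. Then $N^d$ is polynomial in $q$. The elements of the lift form a table $T\subseteq[N]^d$, and its nonempty sets are the patterns in $\mathcal P$. Put $Z=N^m/q$.

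If the lists $\Lambda$ form a vertex cover of $H$, then $\Psi(\Lambda)\ge\tau(H)/q$. If they miss an edge, then $\Psi(\Lambda)\ge Kq^{-w}=1\ge\tau(H)/q$. So Lemma 1 gives $\mathrm{cov}(T,\mathcal P)\ge(\tau(H)-\delta)Z$, which implies the lower bound.

For the upper bound, fix a minimum vertex cover and take all patterns whose labels belong to it. They cover $T$. Their number is at most a sum of independent indicators with mean $\tau(H)Z$. By Chebyshev's inequality, this sum exceeds $(1+\delta)\tau(H)Z$ with probability at most $q/(\delta^2N)<0.01$. ∎

We use the following known result.

*Fact 1 ([13], [24]):* Fix $w\ge4$ and $\rho<w/2-1+1/(2w)$. Given a $w$-uniform $w$-partite hypergraph $H$, its partition and a number $\tau_0$, it is NP-hard to distinguish $\tau(H)\le\tau_0$ from $\tau(H)>\rho\tau_0$. Under the UGC, this holds for every $w\ge3$ and $\rho<w/2$.

Vertex weights in the cited constructions are removed in the usual way: round them to polynomially bounded integers, and replace each vertex by that many twins.

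*Theorem 1:* Fix a schema of width $w\ge4$ and a number $\rho<w/2-1+1/(2w)$. Unless NP ⊆ BPP, there is no polynomial-time $(\alpha,\beta)$-approximation with $\min(\alpha,\beta)\le\rho$ and $\beta\le n^{O(1)}$. If the UGC is also assumed, the same holds for every $w\ge3$ and $\rho<w/2$. Both statements hold in the max-measure model, and in the explicit model with $\hat s=1$.

*Proof:* Choose $\rho'>\rho$ in the range of Fact 1, and choose $\delta$ with $(1-\delta)\rho'\ge(1+\delta)\rho$. Apply Lemma 3 to the $w$ cuboids that have $\lfloor d/2\rfloor$ columns, and put $k=\lfloor(1+\delta)\tau_0Z\rfloor$. With probability at least $0.9$, $\tau(H)\le\tau_0$ implies $\mathrm{cov}(T,\mathcal P)\le k$, and $\tau(H)>\rho'\tau_0$ implies $\mathrm{cov}(T,\mathcal P)>\rho k$. Lemma 2 completes the proof. ∎

*Corollary 1:* Fix $1\le m<d$. Given a $d$-uniform hypergraph, consider the problem of finding the fewest $m$-element vertex sets such that every edge contains one of them. The hardness factors of Theorem 1 hold for this problem with $w=\binom dm$, under the same assumptions.

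*Proof:* Apply Lemma 3 to all $m$-element sets of columns, and read each record as an edge on the vertex set $[d]\times[N]$. The $m$-element subsets of edges are exactly the allowed patterns. ∎

Guruswami and Sandeep [14] obtained ratios of $d/2+o(d)$ for $m=d-1$ and about $d^2/4$ for $m=2$, and asked whether these can be improved. By Corollary 1, both are asymptotically optimal unless NP ⊆ BPP.

### C. A Growing Number of Attributes

The table in Lemma 3 has size $q^{O(wd)}$, which is too large for our next result. We therefore apply Lemma 1 directly to label cover, using column sets with small overlaps.

A *label cover* instance is a bipartite graph with an alphabet $\Sigma$ and a set of satisfying pairs $\Pi_e\subseteq\Sigma^2$ for each edge $e$. Its *value* is the largest fraction of edges satisfied by an assignment of symbols to the vertices.

*Fact 2 ([2], [23]; see [8]):* There is a constant $c_0>0$ with the following property. For every $\kappa\ge1$, a 3SAT formula of size $\nu$ can be converted, in time $\nu^{O(\kappa)}$, into a biregular label cover instance with $|\Sigma|=2^{O(\kappa)}$. The value is 1 if the formula is satisfiable, and at most $2^{-c_0\kappa}$ otherwise.

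We may assume that the graph is regular. To arrange this, take copies of the two sides so that their sizes become equal, and join all copies of adjacent vertices. The value does not change.

*Theorem 2:* There are constants $c,C>0$ such that the following holds in either cost model, unless NP ⊆ BPTIME$(n^{O(\log\log n)})$. On tables with at most $C\log\log n$ flat attributes, there is no polynomial-time $(\alpha,\beta)$-approximation with

$$\min(\alpha,\beta)\le\frac{c\log n}{\log\log n}\qquad\text{and}\qquad\beta\le n^{O(1)}.$$

*Proof:* Put $g=\lceil\log_2\nu\rceil$. Apply Fact 2 with $\kappa=O(\log g)$, so that an unsatisfiable formula gives value below $1/(512g^2)$. Let the graph have $V$ vertices and $D$ edges, and let $L=|\Sigma|\ge2$.

**Columns.** Let $m$ be the least even integer with $2^m\ge L$. A Hamming ball of radius $m/2$ in $[16]^m$ has at most $2^m16^{m/2}=8^m$ points. We can therefore greedily choose $L$ words at pairwise distance at least $m/2$, one for each symbol $a\in\Sigma$. Regard the word of $a$ as an $m$-element subset $B_a$ of $[m]\times[16]$.

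The table has a left and a right copy of these $16m$ columns, each column being a flat attribute. Thus $j=d=32m$.

**Template.** There is a slot $(u,a)$ for each vertex $u$ and symbol $a$. Its column set is the copy of $B_a$ on the side of $u$. The labels are *absent*, with probability $1/L$, and *present*. Only *present* is usable.

Each edge $e=(u,v)$ gives a block consisting of the $2L$ slots of its endpoints. The block accepts a labeling unless $(u,a)$ and $(v,a')$ are both absent for some $(a,a')\in\Pi_e$. We may take $\Delta=m/2$. Set $K=32gVL^{32g}$ and $\epsilon=1/2$, take the least $N$ permitted by Lemma 1, and put $k=VN^m$.

**Table.** An element $(e,x)$ of the lift, with $e=(u,v)$, becomes a record. It has value $(u,x_i)$ in each left column $i$, and value $(v,x_i)$ in each right column $i$. A set $((u,a),z)$ becomes the allowed pattern with values $(u,z_i)$ on the columns of its slot. This pattern covers exactly the records that the set covers in the lift.

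**Satisfiable formulas.** Let $(a_u)$ satisfy all edges. Take all present sets of the slots $(u,a_u)$. There are at most $k$ of them, and the acceptance rule ensures that they cover every record.

**Unsatisfiable formulas.** We claim that $\Psi(\Lambda)\ge2gV$ for all $\Lambda$. Let $\Gamma_u=\{a:\Lambda_{(u,a)}\ne\emptyset\}$. The first term of $\Psi$ is at least $\frac12\sum_u|\Gamma_u|$, so we may assume that $\sum_u|\Gamma_u|\le4gV$.

At most a quarter of the vertices have $|\Gamma_u|>16g$. By regularity, at least half of the edges avoid these vertices. Suppose that every such edge had a satisfying pair in $\Gamma_u\times\Gamma_v$. Choosing a random symbol from each nonempty $\Gamma_u$ would then satisfy, in expectation, at least a $1/(512g^2)$ fraction of the edges, which is impossible.

So some edge has $|\Gamma_u|+|\Gamma_v|\le32g$ and no satisfying pair in $\Gamma_u\times\Gamma_v$. Consider the labeling of its block in which exactly the slots with nonempty lists are absent. This labeling is accepted, and none of its labels is listed. Its probability is at least

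$$L^{-32g}(1-1/L)^{2L}\ge L^{-32g}/16.$$

The second term of $\Psi$ is therefore at least $2gV$, which proves the claim. By Lemma 1, with probability at least $0.99$, every cover by allowed patterns has more than $gk$ members.

**Size.** Each of $V$, $D$, $M$, $K$ and $s$ is $2^{O(g\log g)}$. Since $d=64\Delta$ and $q=2$, we have

$$N^d\le2^d(6Ms^2)^{64}=2^{O(g\log g)}.$$

An empty table is answered as satisfiable. Otherwise, repeat a record until $\log n=\Theta(g\log g)$. The records added by Lemma 2 preserve this estimate. Then $j=O(\log\log n)$ and $g=\Omega(\log n/\log\log n)$, and the construction takes time $\nu^{O(\log\log\nu)}$. Apply Lemma 2 with $\rho=g$. ∎

## V. ALGORITHMS

We begin with a single weight and full coverage (Section V-A). We then add further budgets and partial coverage (Section V-B).

### A. Cutting the Chains

Partition the cuboids into $w$ chains. The patterns of a chain $C$ form a forest under refinement, and those covering a record $t$ form a root-to-leaf path.

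Let $x\ge0$ be a vector indexed by the patterns, and let $x(t)$ be its sum over the patterns that cover $t$. Fix a scale $F>0$. Let $\mathrm{mass}_C(t)$ be the sum of $Fx_p$ along the path of $t$ in $C$, so that $\sum_C\mathrm{mass}_C(t)=Fx(t)$. Let $\mathrm{pre}(p)$ be the sum of $Fx_{p'}$ over $p$ and its ancestors $p'$. For $0<u<1$, define the *cut*

$$S_C(u)=\{p\text{ in the forest of }C:\ \mathrm{pre}(p)-Fx_p<u\le\mathrm{pre}(p)\}.$$

Cuts have two immediate properties.

- The cut $S_C(u)$ covers $t$ if and only if $\mathrm{mass}_C(t)\ge u$. In that case, exactly one of its patterns covers $t$.
- If $u$ is uniform, then $p\in S_C(u)$ with probability at most $Fx_p$.

*Theorem 3:* For $w\ge2$, weighted pattern cover has a deterministic $w/2$-approximation.

*Proof:* Let $x$ be an optimal fractional cover and put $F=w/2$. As in [19], we choose uniform thresholds $u_C$ whose sum is always $w/2$. Draw one uniform $u$, and give the thresholds $u$ and $1-u$ to the chains in pairs. If $w$ is odd, one group of three chains instead receives $(u,\,u+\frac12,\,1-2u)$ when $u<\frac12$, and $(u,\,u-\frac12,\,2-2u)$ when $u>\frac12$.

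Every record has total mass at least $\sum_Cu_C$, so some cut covers it. The expected cost of the cuts is at most $F$ times the cost of $x$. The outcome changes at only polynomially many values of $u$, so we can return the cheapest one. ∎

For each fixed schema with $w\ge3$, Theorems 1 and 3 show that the threshold for weighted pattern cover is exactly $w/2$, assuming the UGC and NP ⊄ BPP.

### B. Paired Cuts

Random cuts are good for several weights in expectation, but no single outcome need be good for all of them. We therefore choose the cuts with a second linear program.

Suppose that each pattern has $r\ge1$ non-negative weights $c_1,\dots,c_r$, normalized so that every budget is 1. Call $x\ge0$ *feasible* if

$$\sum_t\min\{1,x(t)\}\ge\hat sn,\qquad c_i(x):=\sum_pc_i(p)x_p\le1\quad\text{for all }i,$$

and $x_p=0$ whenever some $c_i(p)>1$. If some family of patterns meets the budgets and the coverage requirement, then linear programming finds a feasible $x$.

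*1) Algorithm Description:* Group the chains into $P=\lceil w/2\rceil$ pairs, adding an empty chain if necessary. Use the scale $F=P+2r$.

For a pair $\pi=(C,C')$, put $\mathrm{mass}_\pi=\mathrm{mass}_C+\mathrm{mass}_{C'}$. The *options* of $\pi$ are the families $S_C(u)\cup S_{C'}(1-u)$ for $0<u<1$. There are polynomially many. For uniform $u$, the option misses $t$ with probability $(1-\mathrm{mass}_\pi(t))_+$, where $a_+=\max\{a,0\}$. If $\mathrm{mass}_\pi(t)\ge1$, then no option misses $t$.

We divide the records into three classes.

- A record is *light* if $x(t)<2/3$.
- A record that is not light is *sure* if it has mass at least 1 in some chain, or in each of more than $r$ pairs.
- All other records are *doubtful*.

Let $\mathrm{miss}(S)$ be the number of doubtful records that $S$ does not cover. The second program has a variable $\lambda_{\pi,S}\ge0$ for each option $S$ of each pair $\pi$:

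$$\begin{aligned}\text{minimize}\quad&\sum_{\pi,S}\lambda_{\pi,S}\,\mathrm{miss}(S)\\ \text{subject to}\quad&\sum_S\lambda_{\pi,S}=1\quad\text{for each }\pi,\\ &\sum_{\pi,S}\lambda_{\pi,S}\,c_i(S)\le F\quad\text{for each }i.\end{aligned}\tag{4}$$

A pair is *split* if more than one of its variables is positive. Figure 1 gives the algorithm.

```
Paired Cuts(T, x, c_1, ..., c_r):
01 form the pairs, their options and the three classes of records
02 find an optimal vertex λ of program (4)
03 S1 = union of the chosen options of the unsplit pairs
04 S2 = cover, found by Lemma 4, of the records that have
        mass at least 1 in some chain of a split pair
05 S3 = ∅;  R = sum of x(t) over the light records
06 while S3 covers fewer than R light records
07    add to S3 a pattern p with x_p > 0 that covers the most
      new light records per unit of c_1(p) + ... + c_r(p)
08 return S1 ∪ S2 ∪ S3
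```

Fig. 1: The Paired Cuts algorithm

*2) Analysis:* Line 4 uses the following lemma.

*Lemma 4:* Consider a rooted forest with some marked leaves. Let $y\ge0$ sum to 1 on the path from the root to each marked leaf, and suppose that $c_i(p)\le1$ for all $i$ whenever $y_p>0$. In polynomial time, we can find a set $S$ of nodes that meets all these paths and has $c_i(S)\le c_i(y)+r$ for every $i$.

*Proof:* Set $y_p=0$ on the nodes that lie on no marked path. Consider the polytope of non-negative vectors that vanish wherever $y$ does, have the same sums on the marked paths, and have no larger weights. Let $y'$ be a vertex of this polytope. Call a node *positive* if $y'_p>0$, and call a positive node *inner* if it has a positive proper descendant.

If $p$ is inner, then the sum of $y'$ from the root to $p$ is below 1. Hence every marked path through $p$ has a positive node below $p$. Increasing $y'_p$, while decreasing its topmost positive proper descendants by the same amount, therefore preserves all marked path sums.

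These directions, one for each inner node, are linearly independent, as ordering the nodes by depth shows. If there were more than $r$ of them, some nonzero combination would also preserve every weight. This is impossible at a vertex, so at most $r$ nodes are inner.

Let $S$ consist of the topmost positive nodes. Those that are not inner have $y'_p=1$, and the others add at most $r$ to each weight. ∎

*Theorem 4:* Given a feasible $x$, Paired Cuts returns a family $S$ that covers at least $\hat sn$ records and satisfies

$$c_i(S)\le\lceil w/2\rceil+5r+1\qquad\text{for }i=1,\dots,r.$$

*Proof:* Choosing $u$ uniformly in every pair gives a feasible solution of (4). A vertex of (4) has at most $P+r$ positive variables, and each pair uses at least one. So at most $r$ pairs are split.

We show that, in each of the three classes, the number of covered records is at least the sum of $\min\{1,x(t)\}$ over that class.

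**Doubtful records.** If $P\le r$, then $F\ge3P$. A record that is not light then has total mass at least $2P$ over the $2P$ chains, so it is sure. We may therefore assume that $P>r$.

A doubtful record has mass below 2 in every pair, and mass at least 1 in at most $r$ pairs. Hence

$$\begin{aligned}\sum_\pi(1-\mathrm{mass}_\pi(t))_+&=P-Fx(t)+\sum_\pi(\mathrm{mass}_\pi(t)-1)_+\\&\le P+r-(P+2r)x(t)\\&=(P-r)(1-x(t))+r(2-3x(t))\\&\le(P-r)(1-x(t)).\end{aligned}$$

The uniform solution thus shows that the optimum of (4) is at most $(P-r)\sum_t(1-x(t))$, where the sum is over the doubtful records.

A doubtful record that $S_1$ does not cover is missed by the chosen option of every unsplit pair. It therefore contributes at least $P-r$ to the objective. So at most $\sum_t(1-x(t))$ doubtful records are uncovered, and at least $\sum_tx(t)$ are covered.

**Sure records.** A record with mass at least 1 in more than $r$ pairs has such mass in an unsplit pair, so $S_1$ covers it. The same holds for a record with mass at least 1 in a chain of an unsplit pair.

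For the remaining sure records, take the disjoint union of the forests of the split pairs. Mark a leaf if its path has mass at least 1. For a pattern $p$ of a split pair $\pi$, put $y_p=\sum_{S\ni p}\lambda_{\pi,S}$. Every option of $\pi$ meets each marked path of $\pi$ exactly once, so $y$ sums to 1 on that path. Options contain only patterns with $x_p>0$, whose weights are at most 1.

Lemma 4 now gives a family $S_2$ that covers these records. Moreover,

$$c_i(S_1)+c_i(S_2)\le c_i(S_1)+c_i(y)+r\le F+r.$$

**Light records.** Assume that $R>0$, since otherwise there is nothing to prove. Write $c=\sum_ic_i$, so that $c(x)\le r$.

Suppose that $S_3$ currently covers $a<R$ light records, and put $U=R-2a/3$. The sum of $x(t)$ over the other light records is at least $U>R/3$. By averaging with the weights $x_p$, the pattern $p$ chosen in line 7 covers at least one new light record, and at least $Uc(p)/r$ of them. This step multiplies $U$ by at most $\exp(-2c(p)/(3r))$.

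Initially $U=R$, and just before the last step $U>R/3$. So the patterns chosen before the last step have total $c$-weight below $\frac32r\ln3<2r$. The last pattern adds at most 1 to each weight. Thus $S_3$ covers at least $R$ light records, and $c_i(S_3)\le2r+1$.

Altogether, at least $\sum_t\min\{1,x(t)\}\ge\hat sn$ records are covered. Each weight is at most $F+3r+1=P+5r+1$. ∎

*Corollary 2:* Size-constrained weighted set cover with patterns has a deterministic $(\lceil w/2\rceil+11,\ \lceil w/2\rceil+11)$-approximation.

*Proof:* Try every pattern cost $\omega$ as the largest cost in an optimal solution. Using only the patterns of cost at most $\omega$, minimize the fractional cost subject to $\sum_px_p\le k$ and $\sum_t\min\{1,x(t)\}\ge\hat sn$. Skip $\omega$ if this program is infeasible.

Let $B$ be the larger of $\omega$ and the optimal value. For the correct $\omega$, we have $B\le\mathrm{OPT}$. Apply Theorem 4 with $r=2$, $c_1(p)=1/k$ and $c_2(p)=\mathrm{Cost}(p)/B$, taking $c_2=0$ if $B=0$. Return the cheapest family found. ∎

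With at most $(1-\delta)\log_2\log_2n$ flat attributes, for a fixed $0<\delta<1$, this ratio is $O((\log n)^{1-\delta})$. The number of attributes in Theorem 2 is therefore optimal up to a constant factor.

## VI. CONCLUSIONS

For a fixed schema, and unless NP ⊆ BPP, the best ratio for size-constrained weighted set cover with patterns is half the width of the data cube, up to an additive constant. The size constraint, partial coverage and each further weight add only a constant to the achievable ratio. Under the stronger assumption of Theorem 2, almost all the advantage of patterns over arbitrary sets is lost at $\Theta(\log\log n)$ attributes. These are worst-case results, and the hard tables are very large. On tables of practical size, the logarithmic greedy guarantee may be the better one.

Three gaps remain. We do not know the exact additive term caused by the size constraint. Theorem 2 falls short of the greedy bound by a factor of order $\log\log n$. Finally, our reductions are randomized, and we have not proved the same lower bounds from P ≠ NP alone.
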